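\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\i{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\HS}[1]{\left\|#1\right\|_{\rm HS}}
\title{Critical bandwidths for the periodogram of nonstationary linear processes: a transition at $d=5/6$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many low-frequency periodogram ordinates of a linear process with memory parameter $d\in(-1/2,3/2)$ have, in total variation, the same joint law as under Gaussian innovations. The filter is assumed smooth near the origin, and the innovations have all moments and a density component bounded below on an interval. For skewed innovations and a sample of size $n$, there are three regimes. If $d\le5/6$, the approximation holds for $n^{1-\eta}$ ordinates, for every $\eta>0$. If $5/6<d<1$, the critical number of ordinates is $n^{1/(6d-4)}$, and if $d\ge1$ it is $\sqrt n$. The distance tends to zero below the critical order and to one above it. When the first nonzero cumulant beyond the variance has order $k$, the transition occurs at $d=1-1/(2k)$, again with explicit critical orders. We also obtain the critical order for the discrete Fourier transforms, which is $n^{(k-2)/(k-1)}$ for every $d$.
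\end{abstract}
\textbf{Keywords:} Long memory, nonstationarity, periodogram, discrete Fourier transform, total variation, bandwidth, Poincar\'e inequality.

\section{Introduction}
Semiparametric inference on a memory parameter $d$ uses the periodogram at the first $m$ Fourier frequencies. Since \cite{HR95}, the same ordinates have been used for stationary processes, $-1/2<d<1/2$, and for integrated ones, $1/2\le d<3/2$. Ould Haye and Philippe \cite{OP26} prove that, over this whole range, a fixed number of discrete Fourier transforms (DFT) of a linear process are asymptotically Gaussian. They deduce a test of nonstationarity whose null distribution does not involve the law of the innovations, and their simulations favour a number of frequencies that grows with the sample size $n$. This raises the question of how many frequencies can be used before the law of the innovations matters.

The available answers concern particular statistics or few frequencies. Log-periodogram regression is studied for Gaussian processes in \cite{R95,V99}, and for linear processes, with pooling or tapering, in \cite{V00,F10}. The Edgeworth expansions of \cite{F10} concern a bounded number of ordinates at a time. In the nonstationary range, the local Whittle estimator has a nonnormal limit from $d=3/4$ onwards \cite{PS04}, but this limit is still the same for all innovation laws. For the DFT, \cite{P07} gives a strong Gaussian approximation at bandwidths of smaller order than $\sqrt n$. The entropy inequality of \cite{BG18} gives a total variation approximation for $m=o(\sqrt n)$ in the case of log-concave white noise.

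In this paper we compare the joint law of the first $m$ periodogram ordinates with the law they have when the same filter is applied to Gaussian noise. The comparison is in total variation, so it covers all statistics at once. We assume that the transfer function is smooth near the origin, and that the innovations have all moments and a density component bounded below on an interval. For skewed innovations, Theorem~\ref{main} gives the following picture:
\[
\begin{array}{c|c|c}
\text{memory parameter}&\text{distance}\to0&\text{distance}\to1\\ \hline
-1/2<d\le5/6& m\le n^{1-\eta},\ \eta>0& \\
5/6<d<1& m\ll n^{1/(6d-4)}& m\gg n^{1/(6d-4)}\\
1\le d<3/2& m\ll\sqrt n& m\gg\sqrt n
\end{array}
\]
Thus the approximation survives both the $1/f$ boundary $d=1/2$ and the value $d=3/4$, and starts to fail at $d=5/6$. In general the transition is at $1-1/(2k)$, where $k\ge3$ is the order of the first nonzero cumulant beyond the variance. For the DFT there is no transition: by Theorem~\ref{dft}, the critical order is $n^{(k-2)/(k-1)}$ for every $d$.

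The mechanism is as follows. In a narrow band, departures from Gaussianity are carried by relations between the phases of the DFT, which the periodogram discards. For an integrated process, the $j$th normalized DFT contains an end effect of size $j^{d-1}$ \cite{P99,PS04}. This term acts like the reference wave of a hologram and converts part of the phase into modulus. To bound the effect of this conversion, we replace the DFT by that of a shorter and nearly Gaussian series, whose phases satisfy a Poincar\'e inequality given the moduli. We then show that the information which the end effect gives about the phases cannot concentrate on a few frequencies.

Section~\ref{results} states the main results. Section~\ref{test} constructs a periodogram test that detects non-Gaussian innovations above the critical bandwidth. The proofs are in Section~\ref{proofs}.

\section{Main Results}\label{results}
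We consider processes whose increments are linear,
\[
X_t-X_{t-1}=\sum_{j\ge0}a_j\epsilon_{t-j},\qquad\sum_ja_j^2<\infty,
\]
and we put $\psi(\lambda)=(1-e^{\i\lambda})^{-1}\sum_ja_je^{\i j\lambda}$. If $X$ is itself a stationary linear process, $\psi$ is its transfer function. We assume the following.
\begin{itemize}
\item[(A)] The $\epsilon_t$ are i.i.d.\ and non-Gaussian, with mean $0$, variance $1$ and finite moments of all orders. Their law dominates a positive multiple of Lebesgue measure on some interval.
\item[(B)] The function $\psi$ is continuously differentiable on some interval $(0,\lambda_*]$. For some $d\in(-1/2,3/2)$ and some real $c_\psi\ne0$,
\[
\psi(\lambda)\sim c_\psi(1-e^{\i\lambda})^{-d},\qquad\psi'(\lambda)=O(\lambda^{-d-1}),\qquad\text{as }\lambda\downarrow0.
\]
\end{itemize}
Condition (B) holds for FARIMA processes and allows zeros and integrable poles of $|\psi|^2$ away from the origin. The differentiability in (B), the density condition and the moments beyond the fourth are not needed for the fixed-frequency result of \cite{OP26}.

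Let $\kappa_p$ be the $p$th cumulant of $\epsilon_0$, and put
\[
k=\min\{p\ge3:\kappa_p\ne0\},\qquad d_k=1-\frac1{2k}.
\]
The integer $k$ is finite because the Gaussian law is determined by its moments. For $\lambda_j=2\pi j/n$ and $1\le j\le m<n/2$, let
\[
W_j=\frac1{\sqrt n}\sum_{t=1}^nX_te^{\i t\lambda_j},\qquad I_n(\lambda_j)=|W_j|^2.
\]
A superscript $G$ denotes the same quantities for the same filter and standard Gaussian innovations. With $d_{\rm TV}$ the total variation distance between laws, define
\[
\mathcal D^{W}_{n}(m)=d_{\rm TV}\big((W_j)_{j\le m},(W_j^G)_{j\le m}\big),\qquad
\mathcal D^{I}_{n}(m)=d_{\rm TV}\big((I_n(\lambda_j))_{j\le m},(I^G_n(\lambda_j))_{j\le m}\big).
\]
Both are nondecreasing in $m$, and $\mathcal D^I_n\le\mathcal D^W_n$.

We identify $\mathbb C^m$ with $\mathbb R^{2m}$ and write $|\cdot|$, $\|\cdot\|$ and $\HS{\cdot}$ for the Euclidean, operator and Hilbert--Schmidt norms. The notation $a\lessapprox b$ means $a\le(\log n)^Cb$ for large $n$. For $m=o(n)$ put
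\[
Y_j=\frac{\sqrt2\,W_j}{\psi(\lambda_j)},\qquad w_j=\sqrt{\frac2n}\sum_{t=1}^n\epsilon_te^{\i t\lambda_j}.
\]
Then $Y=M\epsilon$ and $w=A\epsilon$ for real matrices with $2m$ rows and columns $M_u,A_u$, $u\in\mathbb Z$. The rows of $A$ are orthonormal. Let
\[
\Sigma=MM^\top,\qquad U=\Sigma^{-1/2}M,\qquad\delta=m/n,\qquad\rho=\delta^{1/2+\min(d,0)}.
\]
The next lemma contains all that we need about the filter. The term $v\beta^\top$ is the end effect.

\begin{lem}\label{filter}
Assume (B) and $m\le n^{1-\eta}$ for some $\eta>0$. The following hold for large $n$.

(i) $\Sigma\succeq c_0I$ for a constant $c_0\in(0,1]$.

(ii) $M=A+B+v\beta^\top$ with $\HS B\lessapprox1$. If $d\le1/2$, then $v=0$. If $d>1/2$, then $|\beta|=1$, $\max_u|\beta_u|\to0$ and, uniformly in $j\le m$,
\[
\E|(B\epsilon)_j|^2\le C/j,\qquad|v_j|\asymp j^{d-1},\qquad v_j/|v_j|\to-{\rm sign}(c_\psi)\,e^{-\i\pi(d-1)/2}.
\]

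(iii) $\max_u|U_u|\lessapprox\rho$, and $\HS{\Sigma^{-1/2}(M-A)}+\HS{\Sigma^{-1/2}-I}\lessapprox1$.
\end{lem}

The first theorem gives the range of validity of the Gaussian approximation of the DFT.

\begin{thm}\label{dft}
Assume (A) and (B). Then $\mathcal D_n^W(m)\to0$ if $m/n^{(k-2)/(k-1)}\to0$, and $\mathcal D_n^W(m)\to1$ if $m/n^{(k-2)/(k-1)}\to\infty$.
\end{thm}

For the periodogram, the answer depends on $d$. This is our main result.

\begin{thm}\label{main}
Assume (A) and (B).

\noindent{\bf Part A.} Let $d_k<d<3/2$, and put
\[
\alpha=\frac{k-2}{k-1-2k(1-d)_+}<1.
\]
Then $\mathcal D_n^I(m)\to0$ if $m/n^\alpha\to0$, and $\mathcal D_n^I(m)\to1$ if $m/n^\alpha\to\infty$.

\noindent{\bf Part B.} Let $-1/2<d\le d_k$. Then $\mathcal D_n^I(m)\to0$ whenever $m\le n^{1-\eta}$ for some $\eta>0$.
\end{thm}

For symmetric innovations with $\kappa_4\ne0$, the transition is at $d=7/8$. In that case $\alpha=2/(8d-5)$ up to $d=1$, and $\alpha=2/3$ afterwards. Both parts of the theorem are governed by the quantity
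\begin{equation}\label{Delta}
\Delta_n=\delta^{k/2-1}\,m^{1/2-k(1-d)_+},
\end{equation}
which in Part A is a positive power of $m/n^\alpha$.

\begin{remark}
In the ranges where $\mathcal D^I_n(m)\to0$, every estimator computed from $I_n(\lambda_1),\dots,I_n(\lambda_m)$ has the same limit law as for Gaussian data, and every test has the same asymptotic size and power. This includes procedures that select a bandwidth below $m$ from these ordinates. For $1/2<d<3/2$, Part B applies to the differenced series, so the restriction in Part A is a cost of working with the levels.
\end{remark}

\begin{remark}
The theorems do not give the limit of the distance when $m$ has exactly the critical order. Part B does not cover bandwidths $m=n^{1-o(1)}$.
\end{remark}

\section{Testing Procedure for Gaussian against non-Gaussian innovations}\label{test}
We construct a function of the periodogram that separates the two laws above the critical bandwidth. The filter is treated as known, as it is in the definition of $\mathcal D^I_n$.

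Choose $\ell_1,\dots,\ell_k\in(-1,1)$ with distinct absolute values and sum zero, such that no nonempty proper subfamily has sum zero and exactly $\lceil k/2\rceil$ of them are positive. For $k=3$ one may take $(0.2,0.4,-0.6)$. Choose $\ell_0>0$ so small that the intervals $[|\ell_i|-\ell_0,|\ell_i|+\ell_0]$ are disjoint subsets of $(0,1)$, and that no proper subsum vanishes when each $\ell_i$ is moved by at most $\ell_0$. Put
\[
J_i=\{j\in\mathbb Z:|j-\ell_im|\le\ell_0m\},\qquad
\mathcal J=\{\mathbf j\in J_1\times\dots\times J_k:j_1+\dots+j_k=0\},
\]
and $J=\{|j|:j\in\bigcup_iJ_i\}$. Let $(Z_j)_{j\in J}$ be the residuals of the least squares regression, without intercept, of
\[
\frac{2I_n(\lambda_j)}{|\psi(\lambda_j)|^2}-2\qquad\text{on}\qquad|(1-e^{\i\lambda_j})\psi(\lambda_j)|^{-2},\qquad j\in J.
\]

\begin{prop}\label{stat}
Assume (A) and (B) with $d_k<d<3/2$. Let $m\to\infty$ with $m\le n^{1-\eta}$ for some $\eta>0$, and put
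\[
S_n=m^{-(k-1)/2-k(d-1)_+}\sum_{\mathbf j\in\mathcal J}Z_{|j_1|}\cdots Z_{|j_k|}.
\]
Then $S_n^G=O_P(1)$, whereas
\[
S_n=\big(c_n\kappa_k\,\xi^k+o_P(1)\big)\Delta_n+O_P(1).
\]
Here $c_n$ is deterministic with $|c_n|\asymp1$, and $\xi=(X_n-X_0)/\Var(X_n-X_0)^{1/2}$ converges in law to $\mathcal N(0,1)$.
\end{prop}

\paragraph{Implementing the test} Suppose that $\Delta_n\to\infty$, and reject Gaussianity when $|S_n|>\Delta_n^{1/2}$. Since $1/\xi=O_P(1)$, the size tends to zero and the power tends to one. By Theorem~\ref{main}, no test based on the same ordinates has asymptotic power exceeding its size when $\Delta_n\to0$.

\section{Proofs}\label{proofs}
Both critical exponents are smaller than one and both distances are monotone in $m$. We may therefore assume throughout that $m\le n^{1-\eta}$ and that $n$ is large. Constants $C,c$ may depend on $\eta$, $\psi$ and the law of $\epsilon_0$. The letters $G,G',G_0,G_1,\dots$ denote standard Gaussian vectors of $\mathbb R^{2m}$. For $y\in\mathbb C^m$ we set $y_{-j}=\bar y_j$.

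\subsection{Proof of Lemma \ref{filter}}
\begin{proof}
Decrease $\lambda_*$ so that $|\psi(\lambda)|\asymp|\lambda|^{-d}$ for $0<|\lambda|\le\lambda_*$. If $\sum_t\phi_t=0$ and $\Phi(\lambda)=\sum_t\phi_te^{-\i t\lambda}$, summation by parts shows that the coefficient of $\epsilon_u$ in $\sum_t\phi_tX_t$ is
\begin{equation}\label{coef}
\frac1{2\pi}\int_{-\pi}^\pi\psi(\lambda)\Phi(\lambda)e^{\i u\lambda}\,d\lambda .
\end{equation}

(i) For $z\in\mathbb C^m$ write $\re\sum_j\bar z_jY_j=\sum_{t=1}^n\phi_tX_t$ with $\phi_t=\sqrt{2/n}\,\re\sum_j\bar z_je^{\i t\lambda_j}/\psi(\lambda_j)$. Then
\[
z^\top\Sigma z=\frac1{2\pi}\int|\psi\Phi|^2,\qquad|z|^2=\frac2n\sum_{j\le m}|\psi(\lambda_j)\Phi(\lambda_j)|^2,\qquad\int|\Phi|^2\le Cn|z|^2.
\]
Let $\chi$ be smooth, compactly supported and equal to $1$ on $[0,1]$, and put $F_n(x)=\sum_t\chi(t/n)e^{-\i tx}$. Then $\Phi(\lambda_j)=(2\pi)^{-1}\int F_n(\lambda_j-\lambda)\Phi(\lambda)d\lambda$, and $|F_n(x)|\le Cn(1+n|x|)^{-8}$ for $|x|\le3\pi/2$. Since $-1<2d<3$,
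\[
\int_{|\lambda|\le\lambda_*}|F_n(\lambda_j-\lambda)|\,|\psi(\lambda)|^{-2}d\lambda\le C\lambda_j^{2d}.
\]
The Cauchy--Schwarz inequality, applied separately on $|\lambda|\le\lambda_*$ and on its complement, gives
\[
|\psi(\lambda_j)\Phi(\lambda_j)|^2\le C\int|F_n(\lambda_j-\lambda)|\,|\psi\Phi|^2d\lambda+Cn^{-10}|z|^2.
\]
As $\sum_j|F_n(\lambda_j-\lambda)|\le Cn$, we obtain $|z|^2\le Cz^\top\Sigma z+o(1)|z|^2$.

(ii) Let $E_n(x)=n^{-1/2}\sum_{t=1}^ne^{\i tx}$. By \eqref{coef},
\[
\E|Y_j-w_j|^2=\frac1\pi\int_{-\pi}^\pi\Big|\frac{\psi(\lambda)}{\psi(\lambda_j)}-1\Big|^2|E_n(\lambda_j-\lambda)|^2d\lambda.
\]
On $|\lambda-\lambda_j|\le\lambda_j/2$, the bound on $\psi'$ shows that the integrand is at most $C/(n\lambda_j^2)$. This region contributes at most $C/j$. Elsewhere
\begin{equation}\label{dir}
|E_n(\lambda_j-\lambda)|\le\frac{C\min(1,n|\lambda|)}{\sqrt n\,(|\lambda|+\lambda_j)}.
\end{equation}
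Hence the region $|\lambda|>\lambda_*$ contributes at most $C(1+\lambda_j^{2d})/n\le C/j$, and the remaining region at most
\[
\frac Cj\int_0^\infty\frac{\min(1,j^2x^2)(1+x^{-2d})}{(1+x)^2}\,dx .
\]
So $\E|Y_j-w_j|^2$ is at most $C/j$ for $|d|<1/2$, and at most $C\log(j+1)/j$ for $d=1/2$. For $d\le1/2$ we take $B=M-A$.

Let $d>1/2$. The differenced series satisfies (B) with parameter $d-1$; let $M^\Delta$ be its matrix. Put $\sigma_n^2=\Var(X_n-X_0)\asymp n^{2d-1}$ and write $X_n-X_0=\sigma_n\beta^\top\epsilon$. Summation by parts, as in \cite{P99}, gives $M=M^\Delta+v\beta^\top$ with
\[
v_j=-\sqrt{\frac2n}\,\frac{\sigma_ne^{\i\lambda_j}}{(1-e^{\i\lambda_j})\psi(\lambda_j)} .
\]
Take $B=M^\Delta-A$. The claims on $B$ follow from the previous paragraph, and those on $v$ from (B). By \eqref{coef}, $|\beta_u|\le C\sigma_n^{-1}\int|\psi(\lambda)||e^{\i n\lambda}-1|d\lambda$. This is $O(n^{1/2-d}\log n)$ for $d\le1$ and $O(n^{-1/2})$ for $d>1$.

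(iii) We have $|\Sigma^{-1/2}v|=\|U-\Sigma^{-1/2}(A+B)\|\lessapprox1$, which gives $\HS{\Sigma^{-1/2}(M-A)}\lessapprox1$. Next, $\Sigma-I$ differs from $(A+B)(A+B)^\top-I$ by a matrix of rank at most two. Its eigenvalues, apart from the two largest in modulus, therefore have a sum of squares $\lessapprox1$. Since $|x^{-1/2}-1|\le C\min(1,|x-1|)$ for $x\ge c_0$, we get $\HS{\Sigma^{-1/2}-I}\lessapprox1$.

For $d\le1$, \eqref{coef} and \eqref{dir} bound the $j$th complex entry of $M_u$ by
\[
C\lambda_j^d\int|\psi(\lambda)E_n(\lambda_j-\lambda)|\,d\lambda\le Cn^{-1/2}\lambda_j^{\min(d,0)}\log n.
\]
Thus $|U_u|\le C|M_u|\lessapprox\rho$. For $d>1$, apply this bound to $M^\Delta$ and use $|U_u|\le C|M_u^\Delta|+|\Sigma^{-1/2}v||\beta_u|$.
\end{proof}

\subsection{Cumulant tensors}
For a matrix $N$ with columns $N_u$, put $T_p(N)=\sum_uN_u^{\otimes p}$. The $p$th cumulant tensor of $N\epsilon$ is $\kappa_pT_p(N)$. Let
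\[
D_{\pm j}=\frac1{\sqrt2}\Big(\frac\partial{\partial\,\re y_j}\mp\i\frac\partial{\partial\,{\rm Im}\,y_j}\Big),\qquad
\mathcal Z_p=\Big\{\mathbf j\in\{\pm1,\dots,\pm m\}^p:\sum_ij_i=0\Big\},
\]
and $D_{\mathbf j}=D_{j_1}\cdots D_{j_p}$. The $D_j$ are obtained from the real partial derivatives by a unitary change of basis. For $1\le u\le n$, the derivative along $A_u$ is $n^{-1/2}\sum_{0<|j|\le m}e^{\i u\lambda_j}D_j$. Hence, when $pm<n$,
\begin{equation}\label{TA}
\langle T_p(A),\nabla^ph\rangle=n^{1-p/2}\sum_{\mathbf j\in\mathcal Z_p}D_{\mathbf j}h,\qquad
\HS{T_p(A)}^2=n^{2-p}\#\mathcal Z_p\le Cm\delta^{p-2}.
\end{equation}
The last bound is of exact order when $m\to\infty$.

For matrices $N^1,\dots,N^p$ with Gram matrices $\Gamma^i=(N^i)^\top N^i$, Schur's inequality for Hadamard products gives
\[
\Big\|\sum_uN_u^1\otimes\dots\otimes N_u^p\Big\|_{\rm HS}^2={\rm tr}\big(\Gamma^1(\Gamma^2\circ\dots\circ\Gamma^p)\big)\le\HS{N^1}^2\|N^2\|^2\prod_{i\ge3}\max_u|N^i_u|^2.
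\]
Replacing one factor at a time and using Lemma~\ref{filter}, we obtain for $p\ge3$
\begin{equation}\label{edge}
\HS{T_p(U)-T_p(\Sigma^{-1/2}A)}+\HS{T_p(U)-T_p(A)}\lessapprox\rho.
\end{equation}
If $|h_0|\le1$ and $h(y)=\E h_0(y+\varsigma G)$, Bessel's inequality for Hermite polynomials gives
\begin{equation}\label{smooth}
\sup_y\HS{\nabla^ph(y)}\le\sqrt{p!}\,\varsigma^{-p}.
\end{equation}

The next two lemmas are versions of standard tools; see \cite{B86} and \cite{AW15} respectively.

\begin{lem}\label{cum}
Let $\zeta^{(s)}$ have i.i.d.\ centred coordinates. Suppose that their law is either that of a $C^1$ function of $s$ times a fixed variable with all moments, or has a density $q_s$ with $\int(1+|x|^K)\sup_s(q_s+|\partial_sq_s|)\,dx\le C$. Let $\HS N<\infty$, let $V$ be an independent random vector, and let $h$ have bounded derivatives. Then
\begin{align*}
\frac d{ds}\E h(V+N\zeta^{(s)})={}&\sum_{p=2}^{K-1}\frac{\partial_s\kappa_p(\zeta^{(s)})}{p!}\big\langle T_p(N),\E\nabla^ph(V+N\zeta^{(s)})\big\rangle\\
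&+O\Big(\sup\HS{\nabla^Kh}\sum_u|N_u|^K\Big).
\end{align*}
\end{lem}
\begin{proof}
For a single coordinate, consider the linear functional
\[
\phi\mapsto\partial_s\E\phi(\zeta^{(s)})-\sum_{p=2}^{K-1}\frac{\partial_s\kappa_p(\zeta^{(s)})}{p!}\,\E\phi^{(p)}(\zeta^{(s)}).
\]
It vanishes on polynomials of degree less than $K$, as is seen by differentiating the formal identity $\E e^{z\zeta}=\exp\sum_p\kappa_p(\zeta)z^p/p!$. By Taylor's formula it is $O(\sup|\phi^{(K)}|)$. Sum over the coordinates. Infinitely many columns are handled by truncation, since all series converge uniformly in $s$.
\end{proof}

\begin{lem}\label{var}
If $N$ has orthonormal rows and $f$ is a polynomial of bounded degree, then $\Var f(N\epsilon)\le C\sum_{p\ge1}\HS{\E\nabla^pf(N\epsilon)}^2$.
\end{lem}
\begin{proof}
Let $P_i$ be the Appell polynomials of $\epsilon_0$, so that $P_0=1$, $P_i'=iP_{i-1}$ and $\E P_i(\epsilon_0)=0$ for $i\ge1$. The function $F(\epsilon)=f(N\epsilon)$ equals $\sum_{\mathbf i}(\E\partial^{\mathbf i}F/\mathbf i!)\prod_uP_{i_u}(\epsilon_u)$. Terms with different supports are orthogonal, and each support carries a bounded number of terms. Finally $\HS{\E\nabla^pF}\le\HS{\E\nabla^pf}$, because $\|N\|\le1$. Infinitely many columns are again handled by truncation.
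\end{proof}

\subsection{Proof of Theorem \ref{dft}}
\begin{proof}
Fix $K>k$ so large that
\begin{equation}\label{K}
m\max_u|U_u|^{K-2}+m\delta^{(K-2)/4}\le n^{-2}.
\end{equation}
In particular $\sum_u|U_u|^K\le2n^{-2}$.

\textbf{Step 1: creating a Gaussian component.} We combine moment matching, as used for random matrices in \cite{EYY12}, with the splitting method of \cite{BC16}. Since $\epsilon_0$ has infinite support, the vector of its first $K$ moments is interior to the convex hull of the moment curve. The same is true of the moments obtained by formal deconvolution of $\mathcal N(0,\tau^2)$, for a small fixed $\tau>0$. Hence there is a finitely supported variable $\zeta$ such that $\tilde\epsilon=\zeta+\tau g$, with $g$ independent and standard Gaussian, has the same first $K$ moments as $\epsilon_0$. We use the same letters for i.i.d.\ sequences of these variables, and claim that
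\begin{equation}\label{split}
d_{\rm TV}(U\epsilon,U\tilde\epsilon)\le Cn^{-2}.
\end{equation}

Both laws dominate $p_0q_0(x)dx$ for some $p_0\in(0,1)$, where $q_0$ is a density proportional to $((x-x_1)(x_2-x))_+^{2K+2}$. The two remainders have the same first $K$ moments. Generate both sequences with common i.i.d.\ Bernoulli$(p_0)$ indicators $\chi_u$ that select the component $q_0$. Choose a finite set $H$ with $\sum_{u\in H}U_uU_u^\top\succeq I/2$. By the matrix Chernoff bound \cite[Theorem 1.1]{T12},
\[
\sum_{u\in H}\chi_uU_uU_u^\top\succeq\frac{p_0}4I
\]
outside an event of probability at most $2m\exp(-p_0/(16\max_u|U_u|^2))\le n^{-2}$.

Condition on indicators for which this holds. Given a continuous $h_0$ with $|h_0|\le1$, let $h(y)$ be the average of $h_0(y+\sum_u\chi_uU_u\epsilon_u)$ over the variables drawn from $q_0$. Every $e\in\mathbb R^{2m}$ can be written as $\sum_{u\in H}\chi_uz_uU_u$ with $|z|\le C|e|$. Integration by parts gives
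\[
|\partial_e^Kh|\le\E\Big|\sum_{|\mathbf i|=K}\frac{K!}{\mathbf i!}\,z^{\mathbf i}\prod_u\frac{q_0^{(i_u)}}{q_0}(\epsilon_u)\Big|\le C|z|^K\le C|e|^K,
\]
where $\mathbf i$ is supported on $\{u\in H:\chi_u=1\}$. The second inequality holds because the factors with $i_u\ge1$ are centred and square integrable, so that terms with different supports are orthogonal. Replacing the variables with $\chi_u=0$ one at a time now costs at most $C\sum_u|U_u|^K$. This proves \eqref{split}.

\textbf{Step 2: interpolation.} For $s\in[0,1]$ put
\[
Y^{(s)}=M(s\zeta+\tau_sg),\qquad\tau_s^2=1-s^2(1-\tau^2)\ge\tau^2.
\]
Let $h_0$ be smooth and compactly supported, with $|h_0|\le1$. Apply \eqref{smooth} to the function $h(z)=\E h_0(\Sigma^{1/2}(z+\tau G/2))$. For every tensor $T$ of order $p$, this gives
\begin{equation}\label{white}
|\langle T,\E\nabla^ph_0(Y^{(s)})\rangle|\le C\HS{(\Sigma^{-1/2})^{\otimes p}T}.
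\end{equation}
Apply Lemma~\ref{cum}, with the same $h$, to each of the summands $sU\zeta$ and $(\tau_s^2-\tau^2/4)^{1/2}Ug$. The terms of order two cancel, and $\kappa_p(\zeta)=0$ for $3\le p<k$. Together with \eqref{split}, this yields
\begin{equation}\label{master}
|\E h_0(Y)-\E h_0(Y^G)|\le C\sum_{p=k}^{K-1}\sup_s\big|\langle T_p(M),\E\nabla^ph_0(Y^{(s)})\rangle\big|+Cn^{-2}.
\end{equation}
By \eqref{white}, \eqref{edge} and \eqref{TA},
\begin{equation}\label{dftup}
\mathcal D^W_n(m)\le C(m\delta^{k-2})^{1/2}+o(1),
\end{equation}
which proves the first assertion.

\textbf{Step 3: lower bound.} Let $T=T_k(U)$, let $H_p$ be the Hermite tensor of order $p$, and put $f(z)=\langle T,H_k(z)\rangle$. We have $\E H_p(U\epsilon)=0$ for $1\le p<k$, and $\E H_k(U\epsilon)=\kappa_kT$. Thus $\E f(U\epsilon)=\kappa_k\HS T^2$, and $\Var f(U\epsilon)\le C\HS T^2$ by Lemma~\ref{var}. With Gaussian innovations, the mean is zero and the variance obeys the same bound. If $m\delta^{k-2}\to\infty$, then $\HS T\to\infty$ by \eqref{TA} and \eqref{edge}. Chebyshev's inequality gives $\mathcal D_n^W(m)\to1$.
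\end{proof}

\subsection{The phases of the discrete Fourier transform}
We keep $K,\zeta,\tau$ as above and put $\varsigma^2=c_0\tau^2/4$. The first lemma replaces the DFT of the innovations by that of a shorter series with nearly Gaussian terms.

\begin{lem}\label{short}
Let $s\in[0,1]$ and $\varsigma\le\sigma_0\le1$, and let $\zeta,G_0,G_1$ be independent. Put $n'=\lceil\sqrt{mn}\rceil$. There is a random vector $\omega\in\mathbb C^m$ with the following properties.

(i) $d_{\rm TV}(sA\zeta+\sigma_0G_0+\varsigma G_1,\ \omega)\le Cn^{-2}$.

(ii) The density of $\omega$ is proportional to $\exp(-|y|^2/(2\sigma^2)-V(y))$, where $\sigma\asymp1$, $V$ is smooth and $\sup\|\nabla^2V\|\le C\delta^{1/4}$.

(iii) This density is invariant under $(y_j)\mapsto(e^{2\pi\i j/n'}y_j)$.
\end{lem}
\begin{proof}
Let $A'$ be the matrix $A$ for sample size $n'$. Since $n'/m\to\infty$, \eqref{TA} gives
\begin{equation}\label{self}
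T_p(A)=(n'/n)^{p/2-1}T_p(A'),\qquad2\le p<K.
\end{equation}
For $t\in[0,s]$ we construct a centred law with variance $\sigma_0^2+(s^2-t^2)\kappa_2(\zeta)$ and cumulants
\[
(s^p-t^p)\,\kappa_p(\zeta)\,(n'/n)^{p/2-1}=O(\delta^{1/4}),\qquad3\le p<K.
\]
Let $\varphi$ be the standard normal density. Fix smooth compactly supported functions $e_p$ with $\int e_pH_i\varphi=\mathbf 1_{\{i=p\}}$ for $0\le i<K$, where $H_i$ are the Hermite polynomials. After standardization, the prescribed cumulants determine the Hermite moments $b_p(t)=O(\delta^{1/4})$, which are smooth in $t$. The density $\varphi\cdot(1+\sum_{p=3}^{K-1}b_p(t)e_p)$ has these moments. It is positive, and its logarithm has second derivative $-1+O(\delta^{1/4})$. Rescale it to the prescribed variance, and let $\zeta'^{(t)}$ consist of $n'$ independent copies.

Apply Lemma~\ref{cum} to both summands of $tA\zeta+A'\zeta'^{(t)}$, with $h(y)=\E h_0(y+\varsigma G_1)$ and $|h_0|\le1$. By \eqref{self}, all the main terms cancel. By \eqref{smooth} and \eqref{K}, the remainder is $O(m\delta^{(K-2)/4})=O(n^{-2})$. At $t=s$ the second summand has the law of $\sigma_0G_0$. Hence (i) holds with $\omega=A'\zeta'^{(0)}+\varsigma G_1$. A cyclic shift of $\zeta'^{(0)}$ gives (iii).

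Standardize the coordinates of $(\zeta'^{(0)},G_1)$. Minus the logarithm of their joint density has Hessian between $(1-C\delta^{1/4})I$ and $(1+C\delta^{1/4})I$. Up to a scale factor $\sigma$, the vector $\omega$ is their image under a matrix with orthonormal rows. Both Hessian bounds pass to marginals: the lower one by Pr\'ekopa's theorem, and the upper one because an integral of log-convex functions is log-convex. This proves (ii).
\end{proof}

Write $\omega_j=r_jx_j$ with $r_j\ge0$ and $x_j=e^{\i\theta_j}$. For given $r$, let $\pi_0$ be the conditional law of $\theta$. For $f\in\mathbb C^m$, let $\pi_f$ be the probability measure proportional to $\exp(\re\sum_j\bar f_jx_j)\,\pi_0$. By Lemma~\ref{short}(iii),
\begin{equation}\label{zero}
\pi_0(x_j)=0,\qquad1\le j\le m.
\end{equation}

\begin{lem}\label{poinc}
If $\max_jr_j^2\,\sup\|\nabla^2V\|\le1/100$, then $\Var_{\pi_f}(F)\le10\,\pi_f(|\nabla_\theta F|^2)$ for every $f$ and every smooth $F$.
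\end{lem}
\begin{proof}
We follow the argument of Helffer and Ledoux; see \cite{L01}. If a density $q$ on $[-\pi,\pi]$ is nonincreasing in $|\theta|$, then
\[
\int(F(\theta)-F(0))^2q(\theta)\,d\theta\le\int\theta\Big(\int_0^\theta F'^2\Big)q(\theta)\,d\theta\le\frac{\pi^2}2\int F'^2q.
\]
After a rotation, this applies to every density proportional to $e^{a\cos(\theta-\theta_0)}$. As a function of $y_j$ on the disc of radius $r_j$, $V$ is affine up to a remainder of oscillation at most $1/100$. The conditional law of $\theta_j$ given the other phases therefore has Poincar\'e constant at most $e^{1/100}\pi^2/2<5$.

Write $\pi_f\propto e^{-\mathcal V}$, let $\mathcal L=\Delta-\nabla\mathcal V\cdot\nabla$, and let $\mathcal L_j$ be its part acting on $\theta_j$. The off-diagonal part of $\nabla^2_\theta\mathcal V$ has norm at most $2\max_jr_j^2\sup\|\nabla^2V\|\le1/50$. Bochner's formula, in dimension $m$ and then in dimension one, gives
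\begin{align*}
\pi_f\big((\mathcal LF)^2\big)&=\sum_{i,j}\pi_f\big(F_{ij}^2+\mathcal V_{ij}F_iF_j\big)\\
&\ge\sum_j\pi_f\big((\mathcal L_jF)^2\big)-\tfrac1{50}\pi_f(|\nabla F|^2)\ge\big(\tfrac15-\tfrac1{50}\big)\pi_f(|\nabla F|^2).
\end{align*}
Taking for $F$ an eigenfunction of $\mathcal L$ shows that the spectral gap exceeds $1/10$.
\end{proof}

We use two standard consequences of a Poincar\'e inequality with bounded constant \cite{L01b}. It is preserved under products, and it implies $P(|F-\E F|>z)\le Ce^{-cz}$ for every $1$-Lipschitz $F$. The next lemma is the central estimate. It improves the bound $\delta^{p/2-1}m^{1/2}$ given by \eqref{TA} when $h$ depends only on the moduli.

\begin{lem}\label{key}
Fix $p\ge3$ and $d'\in[3/4,1)$. Let $h$ be a smooth function that depends only on $(|y_j|)_{j\le m}$, with $\sup\HS{\nabla^ph}\le C$. Let $1\le\bar\gamma,z\lessapprox1$, and let $b\in\mathbb C^m$ satisfy $|b_j|\le\bar\gamma j^{d'-1}$. If $G$ is independent of $\omega$, then outside an event of probability $Cn^pe^{-cz}$,
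\[
\big|\langle T_p(A),\nabla^ph(\omega+b+\varsigma G)\rangle\big|\le C\bar\gamma^{2p}\,\Xi_p,\qquad
\Xi_p=\delta^{p/2-1}\big(m^{1/2-p(1-d')}+z^p\big).
\]
The constants do not depend on $b$, $\bar\gamma$ or $z$.
\end{lem}
\begin{proof}
The vector $\omega$ is centred and uniformly log-concave, so $P(\max_jr_j>z)\le Cme^{-cz}$. We condition on a value of $r$ with $\max_jr_j\le z$. Lemma~\ref{poinc} then applies for large $n$.

\textbf{Step 1: the shift as a noisy observation of the phases.} Put
\[
O_j=\bar x_jb_j+\varsigma G_j',\qquad G'_j=\bar x_jG_j.
\]
The vector $G'$ is standard Gaussian and independent of $\omega$, and
\[
(\omega+b+\varsigma G)_j=x_j(r_j+O_j).
\]
Since $|x_j|=1$, Bayes' formula shows that the law of $\theta$ given $(r,O)$ is $\pi_f$, with $f_j=b_j\bar O_j/\varsigma^2$. The invariance of $h$ under rotations of each coordinate, together with \eqref{TA}, gives
\[
\langle T_p(A),\nabla^ph(\omega+b+\varsigma G)\rangle=n^{1-p/2}Q,\qquad Q=\sum_{\mathbf j\in\mathcal Z_p}c_{\mathbf j}\,x_{j_1}\cdots x_{j_p}.
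\]
Here $c_{\mathbf j}=(D_{-\mathbf j}h)(r+O)$ depends only on $(r,O)$, and $\sum|c_{\mathbf j}|^2\le C$.

\textbf{Step 2: replacing the phases by their conditional means.} Condition also on $O$, and let $\mu=\pi_f(x)$. We use the identity
\begin{align*}
x_{j_1}\cdots x_{j_p}-\mu_{j_1}\cdots\mu_{j_p}={}&(x_{j_1}x_{j_2}-\mu_{j_1}\mu_{j_2})x_{j_3}\cdots x_{j_p}\\
&+\sum_{i=3}^p\mu_{j_1}\cdots\mu_{j_{i-1}}(x_{j_i}-\mu_{j_i})x_{j_{i+1}}\cdots x_{j_p}.
\end{align*}
For the first term, fix $\mathbf l=(j_3,\dots,j_p)$. This fixes the value $a=j_1+j_2$. Put
\[
Q_{\mathbf l}=\sum_{j_1+j_2=a}c_{\mathbf j}(x_{j_1}x_{j_2}-\mu_{j_1}\mu_{j_2}),\qquad N_{\mathbf l}^2=\sum_{j_1+j_2=a}|c_{\mathbf j}|^2 .
\]
Each phase occurs at most four times in $Q_{\mathbf l}$, so $Q_{\mathbf l}$ is $3N_{\mathbf l}$-Lipschitz in $\theta$. Its mean has modulus at most $N_{\mathbf l}\Theta_a$, where
\[
\Theta_a^2=\sum_{j_1+j_2=a}|\pi_f(x_{j_1}x_{j_2})-\mu_{j_1}\mu_{j_2}|^2.
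\]
By Lemma~\ref{poinc}, the covariance matrix of $x$ has bounded operator norm, so $\sum_a\Theta_a^2\le Cm$. There are $O(m^{p-2})$ values of $\mathbf l$, and $O(m^{p-3})$ for each $a$. Hence, outside an event of probability $Cm^{p-2}e^{-cz}$,
\[
\sum_{\mathbf l}|Q_{\mathbf l}|\le\sum_{\mathbf l}N_{\mathbf l}(z+\Theta_a)\le Czm^{p/2-1}.
\]
For the term with index $i$, fix all indices except $j_1$ and $j_i$. The inner sum $\sum c_{\mathbf j}\mu_{j_1}(x_{j_i}-\mu_{j_i})$ is centred, and its Lipschitz constant is at most twice the Euclidean norm of the coefficients $c_{\mathbf j}$ involved. The same bound follows.

Let $q=2p/(p-1)\in(2,3]$, and let $|\cdot|_q$ be the $\ell^q$ norm. Young's convolution inequality gives $\sum_{\mathcal Z_p}\prod_i|\mu_{j_i}|^2\le C|\mu|_q^{2p}$. Outside the exceptional events we therefore have
\begin{equation}\label{Q}
|Q|\le C|\mu|_q^p+Czm^{p/2-1}.
\end{equation}

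\textbf{Step 3: the conditional means are spread over the frequencies.} We now condition on $r$ only. The pair $(\theta,G')$ then satisfies a Poincar\'e inequality with constant $10$. The Jacobian of $\mathcal M(f)=\pi_f(x)$ is the covariance matrix of $x$. So $\mathcal M$ is $C$-Lipschitz, and $\mathcal M(0)=0$ by \eqref{zero}.

For $N=1,2,4,\dots$ put $f^N_j=f_j\mathbf 1_{\{j\ge N\}}$ and
\[
\mu^N=\mathcal M(f^N)=\E[x\mid r,(O_j)_{j\ge N}].
\]
Then $\mu^1=\mu$, and $\mu^N=0$ for $N>m$. We estimate $\mu^N-\mu^{2N}$ in two norms. First, the Lipschitz property of $\mathcal M$ gives
\[
\big(\E|\mu^N-\mu^{2N}|_2^2\big)^{1/2}\le C\Big(\sum_{N\le j<2N}\E|f_j|^2\Big)^{1/2}\le C\bar\gamma^2N^{d'-1}N^{1/2}.
\]
Second, $O$ is a $C\bar\gamma$-Lipschitz function of $(\theta,G')$, and $|b_j|\le\bar\gamma N^{d'-1}$ for $j\ge N$. So $\mu^N$ is $C\bar\gamma^2N^{d'-1}$-Lipschitz in $(\theta,G')$. Each of its coordinates has mean $\pi_0(x_j)=0$. Concentration, applied to each coordinate, gives
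\[
\big(\E|\mu^N-\mu^{2N}|_{24}^{24}\big)^{1/24}\le C\bar\gamma^2N^{d'-1}m^{1/24}.
\]
H\"older's inequality between these two bounds yields, for $N\le m$,
\[
\big(\E|\mu^N-\mu^{2N}|_q^q\big)^{1/q}\le C\bar\gamma^2N^{d'-1+1/q}(m/N)^{1/24}.
\]
Since $d'-1+1/q\ge1/12$, the sum over dyadic $N\le m$ is dominated by its last term. Thus $\E|\mu|_q\le C\bar\gamma^2m^{d'-1+1/q}$.

Finally, $|\mu|_q$ is $C\bar\gamma^2$-Lipschitz in $(\theta,G')$, because $q\ge2$. Outside an event of probability $Ce^{-cz}$,
\[
|\mu|_q\le C\bar\gamma^2\big(m^{d'-1+1/q}+z\big).
\]
Insert this in \eqref{Q} and use $p/q=(p-1)/2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
The convergence to one in Part A follows from Proposition~\ref{stat}. All the other assertions follow from
\begin{equation}\label{goal}
\mathcal D^I_n(m)\le C\Delta_n+o(1),
\end{equation}
since $\Delta_n\le\delta^{k/2-1}$ when $d\le d_k$. For $d\ge1$, \eqref{goal} is a consequence of \eqref{dftup}.

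Let $d<1$ and $d'=\max(d,3/4)$. Let $h_0$ be a smooth compactly supported function of $(|y_j|^2)_{j\le m}$, with $|h_0|\le1$. By \eqref{white} and \eqref{edge}, we may replace $T_p(M)$ by $T_p(A)$ in \eqref{master}, at a cost $o(1)$. We shall prove that, for some $z\lessapprox1$ and uniformly in $s$ and $h_0$,
\begin{equation}\label{goal2}
|\langle T_p(A),\E\nabla^ph_0(Y^{(s)})\rangle|\le C\,\Xi_p+o(1),\qquad k\le p<K.
\end{equation}
This implies \eqref{goal}. Indeed, $\Xi_p\le\Delta_n+o(1)$ if $d\ge3/4$, and $\Xi_p=o(1)$ otherwise.

\textbf{Step 1: decomposition of $Y^{(s)}$.} By Lemma~\ref{filter}(i), $Y^{(s)}$ has the law of
\[
sM\zeta+\Gamma+\varsigma(G_1+G_2+G_3),\qquad\Gamma\sim\mathcal N(0,\tau_s^2\Sigma-3\varsigma^2I),
\]
with independent summands. Put $\sigma_0^2=\tau_s^2-3\varsigma^2\ge\varsigma^2$. Let $\Pi$ be the orthogonal projection on $v^\perp$, and let $\Omega$ be the covariance matrix of $\Pi\Gamma$, which is invertible on $v^\perp$. Since $\Pi M=\Pi(A+B)$, we have $\HS{\Omega-\sigma_0^2\Pi}\lessapprox1$, and hence $\HS{\Omega^{1/2}-\sigma_0\Pi}\lessapprox1$.

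Let $\hat v=v/|v|$, and let $g_0$ be an independent standard normal variable. The vector $G_0=\Omega^{-1/2}\Pi\Gamma+g_0\hat v$ is standard Gaussian, and
\[
\Gamma=\sigma_0G_0+(\Omega^{1/2}-\sigma_0\Pi)G_0+(\langle\Gamma,\hat v\rangle-\sigma_0g_0)\hat v .
\]
When $v=0$, take $\Pi=I$ and omit all terms involving $v$. It follows that $Y^{(s)}$ has the law of $Y'+\varsigma G_3$, where
\[
Y'=\tilde\omega+\gamma v+e+\varsigma G_2,\qquad\tilde\omega=sA\zeta+\sigma_0G_0+\varsigma G_1,
\]
\[
\gamma=s\beta^\top\zeta+\frac{\langle\Gamma,\hat v\rangle-\sigma_0g_0}{|v|},\qquad e=sB\zeta+(\Omega^{1/2}-\sigma_0\Pi)G_0.
\]
The vector $G_2$ is independent of $(\tilde\omega,\gamma,e)$.

For $d>1/2$ we have $|v|^2\asymp m^{2d-1}$ and $\|B\|^2\le C\log(m+1)$, so $\|\Sigma\|\le C|v|^2$. Thus $\gamma$ is sub-Gaussian with a bounded parameter. Round $\gamma$ to a multiple of $1/n$ and absorb the error in $e$. By Minkowski's inequality, a linear image $N\zeta$ or $NG_0$ has $L^l$ norm at most $C\sqrt l\HS N$ for all $l\ge2$. Hence there is $\Lambda\lessapprox1$ such that the event
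\[
\mathcal E=\{|\gamma|\le\log n,\ |e|\le\Lambda\}
\]
has probability at least $1-n^{-2}$.

\textbf{Step 2: removing $e$.} Put $h(y)=\E h_0(y+\varsigma G_3)$ and $\Psi(y)=\langle T_p(A),\nabla^ph(y)\rangle$. The function $h$ depends only on the moduli, and the left side of \eqref{goal2} is $|\E\Psi(Y')|$. For $a\in n^{-1}\mathbb Z$ with $|a|\le\log n$, let
\[
\mathcal B_a=\{y:|\Psi(y)|>C_1(1+|a|)^{2p}\,\Xi_p\}.
\]
For $C_1$ large enough, Lemma~\ref{key} gives $P(\omega+av+\varsigma G_2\in\mathcal B_a)\le Cn^pe^{-cz}$.

For any $y$, any Borel set $\mathcal B$ and any $|e|\le\Lambda$, the Cauchy--Schwarz inequality applied to the Gaussian likelihood ratio gives
\[
P(y+e+\varsigma G_2\in\mathcal B)\le e^{\Lambda^2/(2\varsigma^2)}P(y+\varsigma G_2\in\mathcal B)^{1/2}.
\]
Conditioning on $(\tilde\omega,\gamma,e)$, we deduce that $P(Y'\in\mathcal B_\gamma,\ \mathcal E)\le\E\phi(\tilde\omega)$, where
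\[
\phi(y)=\min\Big\{1,\ e^{\Lambda^2/(2\varsigma^2)}\sum_aP(y+av+\varsigma G_2\in\mathcal B_a)^{1/2}\Big\}.
\]
As $0\le\phi\le1$, Lemma~\ref{short}(i) and Jensen's inequality give
\[
\E\phi(\tilde\omega)\le Cn^{-2}+\E\phi(\omega)\le Cn^{-2}+Cn^{2+p/2}e^{\Lambda^2/(2\varsigma^2)-cz/2}.
\]
This is $O(n^{-2})$ for $z=C_2(\Lambda^2+\log n)$ with $C_2$ large enough. Finally, $\sup|\Psi|\le C\sqrt m$ by \eqref{TA} and \eqref{smooth}. Therefore
\[
\E|\Psi(Y')|\le C_1\Xi_p\,\E(1+|\gamma|)^{2p}+C\sqrt m\,n^{-2},
\]
which proves \eqref{goal2}.
\end{proof}

\subsection{Proof of Proposition \ref{stat}}
\begin{proof}
Put $\nu=m^{d-1}$ and $\bar\nu=\max(1,\nu)$. By Lemma~\ref{filter}, $Y=w+\xi v+B\epsilon$ with $\xi=\beta^\top\epsilon$, and $|v_j|\asymp\nu$ for $j\in J$. Since $\max_u|\beta_u|\to0$, the variable $\xi$ is asymptotically standard normal. Define
\[
q_j=|w_j|^2-2,\qquad L_j=w_j\bar v_j+\bar w_jv_j,\qquad Z_j^0=q_j+\xi L_j .
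\]
These quantities are even in $j$, and $|w_j+\xi v_j|^2=2+Z^0_j+\xi^2|v_j|^2$.

\textbf{Step 1: replacing $Z$ by $Z^0$.} The moment inequalities for linear and quadratic forms \cite{W60} give, for every fixed $l$ and deterministic $c$,
\begin{equation}\label{forms}
\Big\|\sum_{j\in J}c_jq_j\Big\|_{L^l}\le C|c|,\qquad\Big\|\sum_{j\in J}c_jL_j\Big\|_{L^l}\le C\nu|c|.
\end{equation}
The same inequalities and $\E|(B\epsilon)_j|^2\le C/j$ give
\[
\sum_{j\in J}\E\big(|Y_j|^2-|w_j+\xi v_j|^2\big)^2\le C\bar\nu^2.
\]
The vector $Z$ is the projection of $(|Y_j|^2-2)_{j\in J}$ orthogonally to $(|v_j|^2)_{j\in J}$. By \eqref{forms}, the component of $Z^0$ along this direction is $O_P(\bar\nu)$. Hence $|Z-Z^0|=O_P(\bar\nu)$.

Put $P_i(x)=\sum_{j\in J_i}Z^0_je^{2\pi\i jx}$ and $\tilde P_i(x)=\sum_{j\in J_i}(Z_{|j|}-Z^0_j)e^{2\pi\i jx}$. The sum defining $S_n$ is $\int_0^1\prod_i(P_i+\tilde P_i)\,dx$. In the norms of $L^l([0,1])$,
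\[
\|P_i\|_{2k}=O_P(\bar\nu\sqrt m),\qquad\|\tilde P_i\|_2=O_P(\bar\nu),\qquad\|\tilde P_i\|_\infty=O_P(\bar\nu\sqrt m).
\]
In each term of the expansion that contains some $\tilde P_i$, bound one such factor in $L^2$, the others in $L^\infty$, and the product of the $P_i$ in $L^2$. The term is $O_P(\bar\nu^km^{(k-1)/2})$. Consequently
\begin{equation}\label{SI}
S_n=\bar\nu^{-k}m^{-(k-1)/2}\sum_{H\subset\{1,\dots,k\}}\xi^{|H|}S_H+O_P(1),\qquad
S_H=\sum_{\mathbf j\in\mathcal J}\prod_{i\in H}L_{j_i}\prod_{i\notin H}q_{j_i}.
\end{equation}

\textbf{Step 2: means.} The joint cumulant of $w_{j_1},\dots,w_{j_N}$ is $2^{N/2}\kappa_Nn^{1-N/2}\mathbf 1_{\{\sum j_i=0\}}$. Consider a product of factors $w_{\pm j}$ or $q_j$, at most one for each band, of total degree $N\ge1$. In the expansion of its expectation in cumulants, the only possible pairs are $(w_j,\bar w_j)$, and these are removed by the centring of $q_j$. So only partitions whose blocks all have size at least $k$ contribute. The expectation is therefore
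\begin{equation}\label{mom}
0\ \text{ if }N<k,\qquad O(n^{1-N/2})\ \text{ if }k\le N<2k,\qquad O(n^{2-k})\ \text{ if }N=2k.
\end{equation}
Put $\mathsf m=m^{k-1}n^{1-k/2}\nu^k$, so that $\bar\nu^{-k}m^{-(k-1)/2}\mathsf m=\Delta_n$.

If $1\le|H|<k$, then \eqref{mom} gives $|\E S_H|\le C\mathsf m(\nu\sqrt n)^{|H|-k}=o(\mathsf m)$. If $H$ is empty, then $|\E S_H|\le C\mathsf m\,n^{1-k/2}m^{k(1-d)}=o(\mathsf m)$, because $k(1-d)<1/2$. Now let $|H|=k$. No proper subsum of $\mathbf j\in\mathcal J$ vanishes, so $\sum_i\pm j_i=0$ only when all the signs agree. Thus
\[
\E S_H=2^{k/2+1}\kappa_kn^{1-k/2}\sum_{\mathbf j\in\mathcal J}\re(v_{j_1}\cdots v_{j_k}).
\]
Up to a fixed sign, the argument of $v_{j_1}\cdots v_{j_k}$ tends uniformly to $0$ for even $k$, and to $-\pi(d-1)/2$ for odd $k$. Its cosine is bounded away from zero, and $\#\mathcal J\asymp m^{k-1}$. Hence $\E S_H=c_n\kappa_k\mathsf m$ with $|c_n|\asymp1$.

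\textbf{Step 3: variances.} We apply Lemma~\ref{var} to $S_H$ as a polynomial in $w$. A nonzero derivative $D_{\mathbf i}S_H$ of order at least one fixes the index in some of the bands. Let $l\le k-1$ be the number of remaining bands.

There are $O(m^{k-1})$ derivatives with $l\le1$. Each involves a single $\mathbf j\in\mathcal J$ and has expectation $O(\nu^{|H|})$. For $l\ge2$ there are $O(m^{k-l})$ derivatives. Each is a sum of $O(m^{l-1})$ terms, whose expectations are $O(\nu^{|H|}n^{1-k/2})$ by \eqref{mom}. Their total contribution is at most
\[
C\nu^{2|H|}m^{k-l}m^{2l-2}n^{2-k}=C\nu^{2|H|}m^l\delta^{k-2}.
\]
Hence $\Var(S_H)\le C\bar\nu^{2k}m^{k-1}$. With \eqref{SI} and Step 2, this gives the expansion of $S_n$. For Gaussian innovations, the same argument applies with all the expectations in \eqref{mom} equal to zero, and it gives $S_n^G=O_P(1)$.
\end{proof}

\begin{thebibliography}{99}
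\bibitem{AW15} Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162, 531--586.
\bibitem{BC16} Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2442--2485.
\bibitem{B86} Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probab. Theory Related Fields} 72, 289--303.
\bibitem{BG18} Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.} 2018, 588--606.
\bibitem{EYY12} Erd\H{o}s, L., Yau, H.-T. and Yin, J. (2012). Bulk universality for generalized Wigner matrices. \emph{Probab. Theory Related Fields} 154, 341--407.
\bibitem{F10} Fa\"y, G. (2010). Moment bounds for non-linear functionals of the periodogram. \emph{Stochastic Process. Appl.} 120, 983--1009. arXiv:0807.5096.
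\bibitem{HR95} Hurvich, C. M. and Ray, B. K. (1995). Estimation of the memory parameter for nonstationary or noninvertible fractionally integrated processes. \emph{J. Time Ser. Anal.} 16, 17--41.
\bibitem{L01} Ledoux, M. (2001). Logarithmic Sobolev inequalities for unbounded spin systems revisited. \emph{S\'eminaire de Probabilit\'es XXXV}, Lecture Notes in Math. 1755, 167--194.
\bibitem{L01b} Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
\bibitem{OP26} Ould Haye, M. and Philippe, A. (2026). From nonstationarity to stationarity via $1/f$ noise: discrete Fourier transforms and sample mean asymptotics for testing. arXiv:2605.28339.
\bibitem{P99} Phillips, P. C. B. (1999). Discrete Fourier transforms of fractional processes. Cowles Foundation Discussion Paper 1243.
\bibitem{P07} Phillips, P. C. B. (2007). Unit root log periodogram regression. \emph{J. Econometrics} 138, 104--124.
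\bibitem{PS04} Phillips, P. C. B. and Shimotsu, K. (2004). Local Whittle estimation in nonstationary and unit root cases. \emph{Ann. Statist.} 32, 656--692.
\bibitem{R95} Robinson, P. M. (1995). Log-periodogram regression of time series with long range dependence. \emph{Ann. Statist.} 23, 1048--1072.
\bibitem{T12} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\bibitem{V99} Velasco, C. (1999). Non-stationary log-periodogram regression. \emph{J. Econometrics} 91, 325--371.
\bibitem{V00} Velasco, C. (2000). Non-Gaussian log-periodogram regression. \emph{Econometric Theory} 16, 44--79.
\bibitem{W60} Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.} 5, 302--305.
\end{thebibliography}
\end{document}
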